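# A Wilks Theorem Uniform in the Smoothing Parameter for Generalized Partial Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The null law of the penalized likelihood ratio in a generalized partial functional linear model is known for a deterministic smoothing parameter, although this parameter is usually chosen from the data. For a simple null hypothesis and fully observed curves, we approximate the statistic, as a process in the smoothing parameter, by a process of weighted chi-squared sums. The error is polynomially small for every boundary-crossing probability. Under polynomial eigenvalue growth, the result covers all effective dimensions up to $n^b$, for $b<1/3$ with four moments, and for $b<2/3$ with all moments and a smoother loss. The exponent $2/3$ cannot be raised. We deduce the null limit under generalized cross-validation when the mean null deviance is at least one, and show that the usual calibration is then anticonservative at small levels. For regular eigenvalues, we obtain a Gumbel limit for the maximally selected statistic. We also construct a test of asymptotically exact level whose power adapts to smoothness in canonical models such as logistic regression.

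**Keywords and phrases:** Darling–Erdős theorem, generalized cross-validation, penalized likelihood ratio test, strong approximation, Wilks phenomenon.

## 1. Introduction

Many studies record a curve and several scalar covariates for each subject, and ask whether they affect a continuous or binary outcome. Roughness penalization gives a natural test, which compares the maximized penalized likelihood with its value under the null hypothesis. The statistic depends on a smoothing parameter $\lambda$, and so does its null distribution.

Shang and Cheng (2015) showed that this statistic obeys the Wilks phenomenon of Fan, Zhang and Zhang (2001) in generalized functional linear models. Li and Zhu (2020, Theorem 4) extended the result to joint tests of functional and scalar coefficients. Their theorem concerns one deterministic sequence of smoothing parameters, whose effective dimension must diverge and be $o(n^{2/7})$ or smaller. Their simulations, however, select $\lambda$ by generalized cross-validation (GCV).

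Sharper approximations are available for one model or one penalty at a time. Spokoiny (2024) and Naumov et al. (2026) give bounds in terms of an effective dimension. For unpenalized likelihoods, the critical dimension $n^{2/3}$ appears in Portnoy (1988) and in Chardon, Pathak and Zhivotovskiy (2026). Results of this type do not determine the law of the statistic when the same data select the penalty.

Tests that examine several scales go back to Eubank and Hart (1992), Fan (1996), Spokoiny (1996), and Horowitz and Spokoiny (2001). For functional linear models, Hilgert, Mas and Verzelen (2013) and Lei (2014) vary the number of principal components. The closest result to ours is the adaptive test of Shang and Cheng (2015), which has an extreme-value limit. It maximizes quadratic forms over a discrete set of smoothness levels, in the linear model with Gaussian or sub-Gaussian errors. In Gaussian mixed models, Crainiceanu and Ruppert (2004) represent the likelihood ratio, maximized over a variance ratio, through weighted chi-squared variables.

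We approximate the joint law of the penalized likelihood ratios themselves, for a smooth concave (quasi-)likelihood and a continuum of smoothing parameters. To our knowledge, no such result was available. It contains the theorem of Li and Zhu (2020) as a one-dimensional marginal. It also removes their assumptions that the regression of the scalar covariates on the curve is linear and smooth, and it widens the range of smoothing.

The uniform theorem has three applications. First, under the null hypothesis and a condition on the deviance, GCV keeps the effective dimension bounded in probability, and the fixed-$\lambda$ calibration fails at small levels. We give the correct limit. Second, for regular eigenvalues, we find the critical value that protects against every way of selecting $\lambda$ in the range. Third, in canonical models, a single test detects purely scalar effects of order $n^{-1/2}$ and adapts to the smoothness of functional effects.

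Section 2 describes the model and its eigensystem. Section 3 states the uniform Wilks theorem, and Section 4 applies it to testing. Section 5 discusses limitations. The proofs follow in the Supplementary Material.

## 2. Model and Inner Products

Let $(Y_i,U_i)$, $i\le n$, be independent copies of $(Y,U)$, where $U=(X,Z)$, $X\in L^2[0,1]$, and $Z\in\mathbb R^p$ with $p$ fixed. For an integer $m\ge1$ and $\theta=(\gamma,\beta)\in\mathcal H=\mathbb R^p\times H^m[0,1]$, put
$$U(\theta)=Z^\top\gamma+\int_0^1X(t)\beta(t)\,dt,\qquad J(\theta_1,\theta_2)=\int_0^1\beta_1^{(m)}\beta_2^{(m)} .$$
The model is $E(Y|U)=F\{U(\theta)\}$ with a known link $F$, and $\ell(y;a)$ is its log-likelihood or quasi-likelihood. To test $H_0:\theta=\theta_0$, define
$$\ell_{n,\lambda}(\theta)=\frac1n\sum_{i=1}^n\ell\{Y_i;U_i(\theta)\}-\frac\lambda2J(\theta-\theta_0,\theta-\theta_0),\qquad T_\lambda=2n\Big\{\sup_{\mathcal H}\ell_{n,\lambda}-\ell_{n,\lambda}(\theta_0)\Big\}.$$
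For $\lambda=\infty$, the penalty is replaced by the constraint $J(\theta-\theta_0,\theta-\theta_0)=0$. A maximizer is denoted by $\hat\theta_\lambda$. When $\theta_0=0$, the case treated by Li and Zhu (2020), $T_\lambda$ is their statistic $T_P$.

Primes denote derivatives in $a$. Set $\eta=U(\theta_0)$, $\epsilon=\ell'(Y;\eta)$, $\omega=-\ell''(Y;\eta)$, $I(U)=E(\omega|U)$, and
$$V(\theta_1,\theta_2)=E\{I(U)U(\theta_1)U(\theta_2)\}.$$
Under Assumptions 1 and 2 below, $V+\lambda J$ is equivalent to the Sobolev inner product for $0<\lambda<\infty$, and $V$ is compact relative to it. The spectral theorem gives a basis $\{\varphi_v\}$ of $\mathcal H$ with
$$V(\varphi_u,\varphi_v)=\delta_{uv},\qquad J(\varphi_u,\varphi_v)=\rho_v\delta_{uv},\qquad 0=\rho_1=\dots=\rho_{p+m}<\rho_{p+m+1}\le\cdots.$$
Because we diagonalize on the full parameter space, we need no model for $Z$ given $X$. Write
$$w_v=w_v(\lambda)=\frac1{1+\lambda\rho_v},\qquad d_\lambda=\sum_vw_v,\qquad s_\lambda^2=2\sum_vw_v^2,$$
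with $w_v(\infty)=1\{\rho_v=0\}$. We call $d_\lambda$ the effective dimension. The approximating process is
$$Q_\lambda=\sum_vw_v(\lambda)\xi_v^2,$$
where one sequence of independent standard normal variables $\xi_v$ serves for all $\lambda$.

For a feasible version, replace $V$ by $\hat V(\theta_1,\theta_2)=n^{-1}\sum_i\omega_iU_i(\theta_1)U_i(\theta_2)$. This gives eigenvalues $\hat\rho_v$ and weights $\hat w_v$, which are zero beyond the rank of $\hat V$. Define $\hat d_\lambda$, $\hat s_\lambda$, and $\hat Q_\lambda$ accordingly, using normal variables independent of the data.

## 3. Theoretical Results

The null law of $(Y,U)$ is fixed. Probabilities refer to it unless we say otherwise.

**Assumption 1.** *The function $\ell(y;\cdot)$ is concave and three times continuously differentiable. Almost surely, $E(\epsilon|U)=0$, $E(\epsilon^2|U)=I(U)$, and $E(M^4+\epsilon^4|U)\le K$, where $M=\sup_a\{|\ell''(Y;a)|+|\ell'''(Y;a)|\}$.*

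**Assumption 2.** *We have $E(|Z|^2+\|X\|_{L^2}^2)<\infty$. For all $\theta\ne0$, $V(\theta,\theta)>0$ and $E\,U(\theta)^4\le KV(\theta,\theta)^2$.*

**Assumption 3.** *For some $k\ge1$, $\rho_v\asymp v^{2k}$ for $v>p+m$.*

The next assumption is needed only for the wider range of smoothing.

**Assumption 4.** *The function $\ell(y;\cdot)$ is four times continuously differentiable. After adding $\sup_a|\ell''''(Y;a)|$ to $M$, we have, for each $q\ge2$, $E(M^q+|\epsilon|^q|U)\le K_q$ and $E|U(\theta)|^q\le K_qV(\theta,\theta)^{q/2}$ for all $\theta$.*

Assumption 4 holds, for example, in Gaussian and logistic regression with Gaussian covariates. We let $\lambda$ range over $\Lambda_n=[\lambda_n,\infty]$, where $\lambda_n$ is deterministic, and consider two settings:

- **(A)** Assumptions 1–3 hold, and $d_{\lambda_n}=O(n^b)$ for some $b<1/3$.
- **(B)** Assumptions 1–4 hold, and $d_{\lambda_n}=O(n^b)$ for some $b<2/3$.

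An event holds *with high probability* if its probability is $1-O(n^{-c})$ for some $c>0$. We write $A_\lambda\prec B_\lambda$ if, for each $\kappa>0$, $\sup_{\Lambda_n}|A_\lambda|/B_\lambda\le n^\kappa$ with high probability. Let $G_v=n^{-1/2}\sum_i\epsilon_iU_i(\varphi_v)$.

**Theorem 1.** *In either setting, with high probability, $\hat\theta_\lambda$ exists for all $\lambda\in\Lambda_n$. Moreover,*
$$T_\lambda-\sum_vw_v(\lambda)G_v^2\prec\begin{cases}d_\lambda^2/\sqrt n&\text{in setting (A)},\\ d_\lambda/\sqrt n+d_\lambda^2/n&\text{in setting (B)}.\end{cases}$$

Both remainders are polynomially smaller than $s_\lambda\asymp\sqrt{d_\lambda}$. Our main theorem replaces the scores by normal variables.

**Theorem 2.** *In setting (A) or (B), there is $c>0$ for which the following hold.*

*(i) For each $n$, the $\xi_v$ can be constructed on an extension of the sample space so that, with high probability,*
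$$\sup_{\lambda\in\Lambda_n}|T_\lambda-Q_\lambda|/\sqrt{d_\lambda}\le n^{-c}.$$

*(ii) With the supremum taken over all functions $\psi:\Lambda_n\to(-\infty,\infty]$,*
$$\sup_\psi\big|P\{T_\lambda\le\psi(\lambda)\ \forall\lambda\in\Lambda_n\}-P\{Q_\lambda\le\psi(\lambda)\ \forall\lambda\in\Lambda_n\}\big|=O(n^{-c}).$$

*(iii) With high probability, the bound in (ii) also holds when the law of $Q$ is replaced by the conditional law of $\hat Q$ given the data.*

To compare with Li and Zhu (2020), let $\rho_v'$ be the eigenvalues of $J$ relative to $V$ on the subspace $\gamma=0$. Put $a_l=\sum_v(1+\lambda\rho'_v)^{-l}$. Their scale factor and degrees of freedom are
$$\sigma_\lambda^2=a_1/a_2,\qquad \nu_\lambda=\sigma_\lambda^2(a_1+p).$$

**Corollary 1.** *In setting (A) or (B), if $\lambda=\lambda_n\to0$, then $(\sigma_\lambda^2T_\lambda-\nu_\lambda)/\sqrt{2\nu_\lambda}\to_dN(0,1)$. The hypotheses of Theorem 4 of Li and Zhu (2020) imply setting (A) with $b=2/7$.*

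As in the parametric case, the exponent in setting (B) cannot be raised.

**Proposition 1.** *Consider the linear model with $N(0,1)$ errors and centered Gaussian $(X,Z)$ satisfying Assumptions 2 and 3. If $d_\lambda\asymp n^b$ with $2/3<b<1$, then $\sup_x|P(T_\lambda\le x)-P(Q_\lambda\le x)|$ does not tend to zero.*

## 4. Hypothesis Testing

We begin with GCV in its deviance form,
$$\mathrm{GCV}(\lambda)=\frac{2n^{-1}\sum_i[\sup_a\ell(Y_i;a)-\ell\{Y_i;U_i(\hat\theta_\lambda)\}]}{(1-\hat d_\lambda/n)^2}.$$
For least squares, this is the criterion of Craven and Wahba (1979). Let $\hat\lambda$ minimize it over $\Lambda_n$, exactly or up to a factor $1+o(1/n)$. The mean null deviance is $\bar D=2E\{\sup_a\ell(Y;a)-\ell(Y;\eta)\}$. It equals $1$ in linear regression, and $2\log2$ in logistic regression with $\theta_0=0$.

Put $\vartheta=\limsup_{\lambda\to0}\sum_vw_v^2/d_\lambda$. Assumption 3 gives $\vartheta<1$, and $\vartheta=1-1/(2k)$ if $\rho_v/v^{2k}$ converges.

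**Theorem 3.** *In setting (A) or (B), suppose that $\lambda_n\to0$ and $1\le\bar D<\infty$.*

*(i) Almost surely,*
$$\mathcal C(\lambda)=2\bar Dd_\lambda-\sum_v(2w_v-w_v^2)\xi_v^2$$
*has a unique minimizer $\lambda^*$ on $(0,\infty]$, and $(\hat\lambda,T_{\hat\lambda})\to_d(\lambda^*,Q_{\lambda^*})$.*

*(ii) For each $\vartheta'\in(\vartheta,1)$ and all sufficiently small $\alpha>0$,*
$$\liminf_{n\to\infty}P\big(\sigma^2_{\hat\lambda}T_{\hat\lambda}>\chi^2_{\nu_{\hat\lambda},1-\alpha}\big)\ge\alpha^{\vartheta'}.$$
*The same holds for the normal critical value from Corollary 1.*

Thus, with GCV, the ratio of the asymptotic size to the nominal size is unbounded as $\alpha\to0$. The theorem makes no claim about a particular level such as 5%.

Validity under every selection rule with values in $\Lambda_n$ requires the law of
$$T_n^{\max}=\sup_{\lambda\in\Lambda_n}(T_\lambda-\hat d_\lambda)/\hat s_\lambda .$$

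**Theorem 4.** *In setting (A) or (B), suppose that $\lambda_n\to0$ and $\rho_v=c_0v^{2k}\{1+O(v^{-\kappa_0})\}$ for some $c_0,\kappa_0>0$. With $l_n=\log\log d_{\lambda_n}$, for every real $x$,*
$$P\Big(\sqrt{2l_n}\,T_n^{\max}-2l_n-\log\frac{\sqrt{4k-1}}{4\pi\sqrt3}\le x\Big)\to\exp(-e^{-x}).$$

The centering lacks the $\log l_n$ term of Darling and Erdős (1956) and Fan (1996), because shrinkage yields a differentiable limit process. The eigenvalue condition holds with $k=m+1$ when $X$ is Brownian motion and $I(U)$ is constant. Indeed, for $\gamma=0$ and $f(t)=\int_t^1\beta$, the two forms are $I\int f^2$ and $\int(f^{(m+1)})^2$. Their eigenvalues interlace with the periodic ones, up to a bounded shift of index.

The critical value of $T_n^{\max}$ diverges, which is wasteful for low-dimensional alternatives. In the spirit of Dümbgen and Spokoiny (2001), we therefore weight the scales. Let $g(x)=\{x\log\log(16x)\}^{1/2}$ and
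$$T_n^{\rm ad}=\sup_{\lambda\in\Lambda_n}(T_\lambda-\hat d_\lambda)/g(\hat d_\lambda).$$
Reject $H_0$ if $T_n^{\rm ad}>\hat c_\alpha$, where $\hat c_\alpha$ is the conditional $(1-\alpha)$-quantile of the same expression with $\hat Q_\lambda$ in place of $T_\lambda$. Simulating $\hat c_\alpha$ requires no refitting. For an alternative $\theta$, write $\theta_v=V(\theta-\theta_0,\varphi_v)$ for $v\ge1$, and $\varrho^2=\sum_{v\ge1}\theta_v^2$.

**Theorem 5.** *Fix $\alpha\in(0,1)$, and assume setting (A) or (B).*

*(i) The test has size $\alpha+O(n^{-c})$ for some $c>0$.*

*(ii) Suppose that $Y$ given $U$ follows the exponential family $\ell(y;a)=ya-\Psi(a)$, where $\Psi''>0$ and $\Psi'',\Psi''',\Psi''''$ are bounded on $\mathbb R$. Let the law of $U$ be the same under the alternatives. For each $\varepsilon>0$, there is $C$ such that, for all large $n$, the power is at least $1-\varepsilon$ at every $\theta$ satisfying*
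$$C\Big\{\sum_{v>j}\theta_v^2+\frac{g(j)}n\Big\}\le\varrho^2\le1\quad\text{for some integer }1\le j\le\min\Big(d_{\lambda_n},\frac{n^{1/3}}{\log n}\Big).$$

Taking $j=p+m$ shows that departures in $\gamma$ alone are detected at the rate $n^{-1/2}$. If $\sum_vv^{2s}\theta_v^2\le1$, where $s>5/4$ and $d_{\lambda_n}\ge n^{2/(4s+1)}$, the test detects $\varrho$ of order $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$ without knowing $s$. This is the optimal adaptive rate of Spokoiny (1996) for Gaussian white noise. We prove no new lower bound for it.

## 5. Discussion

Over the stated ranges, the asymptotic null law of the process $T_\lambda$ depends only on the eigenvalues $\rho_v$, and estimated eigenvalues suffice for calibration. This makes the effect of selecting $\lambda$ computable.

The exponent $c$ in Theorem 2 is small and has not been optimized. Convergence in Theorem 4 is on an iterated-logarithm scale, so simulation from $\hat Q$ is the natural calibration in practice. We treat simple null hypotheses and fully observed curves, and we report no numerical experiments.

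## Supplementary Material

Constants $c,C>0$ may change from line to line, but do not depend on $n$ or $\lambda$. We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q(P)$ norm. Put $d=d_\lambda$ and $r=\sqrt{d/n}$. In proving uniform bounds, we may enlarge $\Lambda_n$ so that $\lambda_n\le1$.

### S1. Preliminaries

*Weights.* Assumption 3 gives
$$d\asymp\sum_vw_v^2\asymp1+\lambda^{-1/(2k)},\qquad \sum_vw_v(1-w_v)\asymp d\ \ (\lambda\le1),\qquad w_v\ge c\ \ (v\le d).\tag{S.1}$$
For the last bound, either $\lfloor d\rfloor=p+m$, or $\lambda\le C$ and $\lambda\rho_{\lfloor d\rfloor}\le C$. The variable $\tau=\log(1+1/\lambda)$ maps $\Lambda_n$ onto an interval of length $O(\log n)$. Direct differentiation gives
$$0\le\partial_\tau w_v\le Cw_v(\lambda\wedge1).\tag{S.2}$$

*Two routes to uniformity.* First, suppose that $A_\lambda\ge0$ is nonincreasing in $\lambda$ and $EA_\lambda\le a_nd^j$. Then $A_\lambda\prec a_nd^j$, by Markov's inequality at the $O(\log n)$ points $2^i\lambda_n\le2$. We call this the *dyadic argument*.

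Second, write $A=O_*(B)$ if $P(|A|>n^\kappa B)=O(n^{-D})$ for all $\kappa,D>0$, uniformly over fixed $\lambda\in\Lambda_n$. Such bounds survive unions of polynomially many events. Suppose that $A_\lambda$ is nonincreasing and $\sup_v\|y_v\|_q\le C_q$ for all $q$. If
$$A_\lambda-\sum_vw_vy_v^2=O_*(d/\sqrt n+d^2/n),$$
then the same bound holds with $\prec$. Indeed, on a grid of mesh $1/n$ in $\tau$, the increments of $\sum_vw_vy_v^2$ are $O_*(d/n)$ by (S.2), and monotonicity fills the gaps. We call this the *fine-grid argument*.

*Coordinates.* Put $x_i=(\sqrt{w_v}\,U_i(\varphi_v))_v$, $\zeta_i=\epsilon_ix_i$, and $W=\mathrm{diag}(w_v)$. Writing $\theta-\theta_0=\sum_vt_v\sqrt{w_v}\varphi_v$ gives $T_\lambda=2n\sup_{t\in\ell^2}L(t)$, also for $\lambda=\infty$, where
$$L(t)=\frac1n\sum_i\{\ell(Y_i;\eta_i+x_i\cdot t)-\ell(Y_i;\eta_i)\}-\tfrac12\,t\cdot(\mathrm{Id}-W)t.$$
We have $\nabla L(0)=S:=n^{-1}\sum_i\zeta_i$ and $n|S|^2=\sum_vw_vG_v^2$. Also, $-\nabla^2L(0)=\mathrm{Id}+\Delta$, where
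$$\Delta=\frac1n\sum_i\omega_ix_i\otimes x_i-W=(\sqrt{w_uw_v}\,e_{uv})_{u,v},\qquad e_{uv}=(\hat V-V)(\varphi_u,\varphi_v).$$
For $q\le4$, and for every $q$ under Assumption 4, the moment assumptions and Minkowski's inequality give
$$\|x_i\cdot t\|_q+\|\zeta_i\cdot t\|_q\le C_q|t|,\qquad \big\||x_i|+|\zeta_i|\big\|_q\le C_q\sqrt d.\tag{S.3}$$
Since $EG_v^2=1$ and $Ee_{uv}^2\le C/n$, the dyadic argument yields
$$|S|\prec r,\qquad \|\Delta\|_{\rm HS}\prec d/\sqrt n,\qquad \sum_vw_v|e_{vv}|\prec d/\sqrt n.\tag{S.4}$$

**Lemma S1.** *Suppose that $\|\nabla^2L+\mathrm{Id}\|\le1/2$ on a ball with center $S$ and radius greater than $4|\nabla L(S)|$. Then $L$ has bounded superlevel sets, and $0\le\sup L-L(S)\le|\nabla L(S)|^2$.*

*Proof.* On the ball, $L(t)-L(S)\le|\nabla L(S)||t-S|-|t-S|^2/4$. The right side is at most $|\nabla L(S)|^2$, and is a negative constant on the boundary. Concavity forces at least linear decay outside. ∎

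**Lemma S2.** *Under Assumptions 1–4, if $d=O(n^b)$ with $b<1$, then $\|\Delta\|=O_*(r)$ and $\|n^{-1}\sum_ix_i\otimes x_i\|=O_*(1)$.*

*Proof.* We follow Rudelson (1999). The noncommutative Khintchine inequality (Lust-Piquard (1986)) states that
$$E\,\mathrm{tr}\Big(\sum_i\pm A_i\Big)^q\le C_q\,\mathrm{tr}\Big(\sum_iA_i^2\Big)^{q/2}$$
for even $q$, independent uniform signs, and self-adjoint $A_i$ of finite rank.

Let $a_i=\omega_i$ for all $i$, or $a_i=1$ for all $i$. Put $A=n^{-1}\sum_ia_ix_i\otimes x_i$, $\mu=\max_ia_i|x_i|^2$, and $y^q=E\|A-EA\|^q$. Then $\|EA\|\le C$, $\mathrm{tr}A\le\mu$, and $E\mu^{q+2}\le C_qnd^{q+2}$. Symmetrization and the Cauchy–Schwarz inequality give
$$y^q\le C_qE\{(\mu/n)^{q/2}\mu(1+\|A\|)^{q/2}\}\le C_qr^qn^2(1+y)^{q/2}.$$
Hence $y\le C_qn^{2/q}r$ for large $q$. Apply Markov's inequality. ∎

The norm $\|\Delta\|$ is nonincreasing in $\lambda$. By (S.4) in setting (A), and Lemma S2 in setting (B), $\sup_{\Lambda_n}\|\Delta\|\le1/4$ with high probability.

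### S2. Proof of Theorem 1

*Setting (A).* For $|t|\le R$,
$$\|\nabla^2L(t)-\nabla^2L(0)\|\le\Big\|\frac1n\sum_iM_i\min(1,R|x_i|)\,x_i\otimes x_i\Big\|.\tag{S.5}$$
By (S.3), the operator on the right has a mean of norm at most $CR\sqrt d$. Its centered part has expected Hilbert–Schmidt norm at most $Cd/\sqrt n$. The right side is nonincreasing in $\lambda$ and nondecreasing in $R$.

Fix a small $\kappa>0$, and use the dyadic argument with $R=2n^\kappa r$. With high probability, for all $\lambda\in\Lambda_n$,
$$|S|\le n^\kappa r,\qquad \sup_{|t|\le2n^\kappa r}\|\nabla^2L(t)+\mathrm{Id}\|\le n^{2\kappa}d/\sqrt n.$$
Taylor's formula gives $|\nabla L(S)|\le n^{3\kappa}rd/\sqrt n$ and $|2nL(S)-n|S|^2|\le n^{4\kappa}d^2/\sqrt n$. Lemma S1, with radius $r$, gives $0\le T_\lambda-2nL(S)\le2n^{6\kappa}d^3/n$. This proves the bound.

*Setting (B).* Fix $\lambda$, and put $S^{(i)}=S-\zeta_i/n$. Conditioning on $x_i$ and using Burkholder's inequality,
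$$x_i\cdot S^{(i)}=O_*(r),\qquad x_i\cdot(S-S^{(i)})=O_*(r^2).\tag{S.6}$$
Also, $|S|=O_*(r)$, $\max_i|x_i|=O_*(\sqrt d)$, and $\max_iM_i=O_*(1)$.

We have $\nabla L(S)=-\Delta S+n^{-1}\sum_iR_ix_i$ with $|R_i|\le M_i(x_i\cdot S)^2$. The last average has norm at most $\max_i|R_i|\,\|n^{-1}\sum_ix_i\otimes x_i\|^{1/2}$. Lemma S2 therefore gives $|\nabla L(S)|=O_*(r^2)$.

On the ball $|t-S|\le n^\kappa r^2$, we have $\max_i|x_i\cdot t|=O_*(r+n^\kappa d^{3/2}/n)$. This is polynomially small for small $\kappa$, because $b<2/3$. By Lemma S2, the hypothesis of Lemma S1 then holds on this ball. A fourth-order expansion of $L(S)$ gives, with $\ell_i'''=\ell'''(Y_i;\eta_i)$,
$$T_\lambda=n|S|^2-nS\cdot\Delta S+\frac13\sum_i\ell_i'''(x_i\cdot S^{(i)})^3+O_*(d^2/n).\tag{S.7}$$
Here (S.6) was used to replace $S$ by $S^{(i)}$ in the cubic term.

Let $O_i=(Y_i,U_i)$. For a kernel $f$ of order $j$ and $q\ge2$,
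$$\Big\|\sum_{i_1,\dots,i_j\ \rm distinct}f(O_{i_1},\dots,O_{i_j})\Big\|_q\le C_{q,j}\sum_{A\subset\{1,\dots,j\}}n^{j-|A|/2}\|E(f|O_A)\|_q.\tag{S.8}$$
This follows from Hoeffding's decomposition and $|A|$ applications of Burkholder's inequality to the component indexed by $A$. In what follows, "norm" means any fixed $L^q$ norm, and (S.3) is used conditionally.

With $D_i=\omega_ix_i\otimes x_i-W$, we have $nS\cdot\Delta S=n^{-2}\sum_{i,j,l}\zeta_j\cdot D_i\zeta_l$. There are four patterns of indices.

- The kernel $\zeta_2\cdot D_1\zeta_3$ is completely degenerate and has norm $O(d)$. It contributes $O(d/\sqrt n)$.
- The kernel $\zeta_2\cdot D_1\zeta_2$ has mean zero and norm $O(d)$. It contributes $O(d/\sqrt n)$.
- The kernel $\zeta_1\cdot D_1\zeta_2$ has norm $O(d^{3/2})$ and mean zero given $O_1$. Its mean given $O_2$ is $e\cdot\zeta_2$, where $e=E(\omega_1\epsilon_1|x_1|^2x_1)$. Testing against unit vectors shows that $|e|\le Cd$. The contribution is $O(d/\sqrt n+d^{3/2}/n)$.
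- The kernel $\zeta_1\cdot D_1\zeta_1$ contributes $O(d^2/n)$.

The cubic sum equals $n^{-3}\sum_i\sum_{j,j',j''\ne i}\ell_i'''(x_i\cdot\zeta_j)(x_i\cdot\zeta_{j'})(x_i\cdot\zeta_{j''})$. Each of its kernels has norm $O(d^{3/2})$.

- If $j,j',j''$ are distinct, only sets $A\supset\{2,3,4\}$ contribute to (S.8). The trilinear form $E(\ell_1'''x_1^{\otimes3})$ has bounded operator norm. Hence the mean given $O_2,O_3,O_4$ is $e\cdot\zeta_4$, where $e$ depends on $O_2,O_3$ and $|e|\le C|\zeta_2||\zeta_3|$. This mean has norm $O(d)$. The contribution is $O(d/\sqrt n+d^{3/2}/n)$.
- For the kernel $\ell_1'''(x_1\cdot\zeta_2)^2(x_1\cdot\zeta_3)$, only sets containing $3$ contribute. The mean given $O_3$ is $e\cdot\zeta_3$ with $|e|\le Cd$. The contribution is again $O(d/\sqrt n+d^{3/2}/n)$.
- The terms with $j=j'=j''$ contribute $O(d^{3/2}/n)$.

Thus (S.7) gives $T_\lambda-n|S|^2=O_*(d/\sqrt n+d^2/n)$. Since $T_\lambda$ is nonincreasing, the fine-grid argument makes this uniform.

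In both settings, Lemma S1 at $\lambda_n$ shows that $\{\ell_{n,\lambda_n}\ge\ell_{n,\lambda_n}(\theta_0)\}$ is bounded. It contains the corresponding set for every larger $\lambda$. Weak compactness gives the maximizers. ∎

### S3. Proof of Theorem 2

*Part (i).* We combine Lindeberg replacement with Strassen's theorem, as in Yurinskii's coupling (Pollard (2002, Chapter 10)). We couple the quadratic forms on a coarse grid, which is much smaller than the score vector when $d_{\lambda_n}$ is large.

Let $H_\lambda(y)=d^{-1/2}\sum_vw_v(y_v^2-1)$. The sequence $(\epsilon U(\varphi_v))_v$ has mean zero and identity covariance. Separating equal and unequal observation indices gives, for $y=G$ or $y=\xi$,
$$E\Big\{\sum_va_v(y_v^2-1)\Big\}^2\le2\sum_va_v^2+\frac Cn\Big(\sum_v|a_v|\Big)^2.$$
By (S.2), $EH_\lambda^2+E(\partial_\tau H_\lambda)^2\le C$. The Cauchy–Schwarz inequality in $\tau$ now has two consequences. First,
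$$H_\lambda(y)\prec1.\tag{S.9}$$
Second, take $\delta=n^{-1/120}$ and a grid of mesh $\delta^4$ in $\tau$, with $N\le C\delta^{-4}\log n$ points. With probability $1-O(\delta^2\log n)$, $H_\lambda(y)$ oscillates by at most $\delta$ on every grid cell.

Let $H(y)\in\mathbb R^N$ collect the grid values. For a closed set $\mathcal F\subset\mathbb R^N$, let $f$ be the convolution of $\{1-\mathrm{dist}(\cdot,\mathcal F)/\delta\}_+$ with $N(0,\sigma^2\mathrm{Id})$, where $\sigma=\delta^2/\sqrt N$. Convolution changes the function by at most $\delta$, and $\|\nabla^jf\|\le C\sigma^{-j}$ for $j\le3$.

Replace the sequences $(\epsilon_iU_i(\varphi_v))_v$, one at a time, by independent standard normal sequences. At a given step, let $y$ be $n^{-1/2}$ times the sum of the other sequences, and let $z$ be either version of the current one. Then $H(y+z/\sqrt n)=H(y)+A+D$, where
$$A_\lambda=\frac2{\sqrt{nd}}\sum_vw_vy_vz_v,\qquad D_\lambda=\frac1{n\sqrt d}\sum_vw_vz_v^2.$$
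Since $Ey_v^4\le C$, (S.3) gives $\|A_\lambda\|_4\le C/\sqrt n$ and $\|D_\lambda\|_2\le C\sqrt d/n$. Given $y$, the means of $A$, $A\otimes A$, and $D$ agree for the two versions of $z$.

Expand $f$ at $H(y)$, keeping the terms $\nabla f\cdot(A+D)$ and $\nabla^2f(A,A)/2$. The remainder is at most $C\sigma^{-3}(|A|^3+|A||D|+|D|^2)$. Summing over the $n$ steps,
$$|Ef\{H(G)\}-Ef\{H(\xi)\}|\le C\sigma^{-3}N^{3/2}\sqrt{d_{\lambda_n}/n}\le C\delta^{-18}(\log n)^3n^{-1/6}\le C\delta.$$
Therefore $P\{H(G)\in\mathcal F\}\le P[\mathrm{dist}\{H(\xi),\mathcal F\}\le\delta]+C\delta$ for all closed $\mathcal F$. By Strassen (1965), this inequality yields a coupling with $P\{|H(G)-H(\xi)|>\delta\}\le C\delta$. Regular conditional distributions extend the coupling to the data and the whole sequence $\xi$. The oscillation bound and Theorem 1 finish part (i).

*Part (ii).* By part (i), it suffices to show that, for every $\psi$ and $0<\delta<1$,
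$$P(Q_\lambda\le\psi+\delta\sqrt d\ \ \forall\lambda)-P(Q_\lambda\le\psi\ \ \forall\lambda)\le C\delta^{1/3}\sqrt{\log n}.\tag{S.10}$$
Put $t=\delta^{1/3}$. Multiply $\xi_v$ by $(1+t/\sqrt v)^{1/2}$ for $v\le d_{\lambda_n}$, and call the resulting process $Q'$. The Kullback–Leibler divergence between the two normal sequences is at most $Ct^2\log n$. Their total variation distance is thus at most $Ct\sqrt{\log n}$.

Let $\mu=\inf_jj^{-1}\sum_{v\le j}\xi_v^2$. By (S.1), $Q'_\lambda-Q_\lambda\ge ct\mu\sqrt d$ for all $\lambda\in\Lambda_n$. Chernoff's bound gives $P(\mu<y)\le\sum_j(ey)^{j/2}\le C\sqrt y$ for small $y$. Hence
$$P(Q'_\lambda\le\psi+\delta\sqrt d\ \ \forall\lambda)\le P(Q_\lambda\le\psi\ \ \forall\lambda)+C\sqrt{\delta/t},$$
which proves (S.10).

*Part (iii).* On $\|\Delta\|\le1/2$, the $\hat w_v$ are the ordered eigenvalues of
$$\hat W=(\mathrm{Id}+\Delta)^{-1/2}(W+\Delta)(\mathrm{Id}+\Delta)^{-1/2}.$$
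Consequently, $\|\hat W-W\|_{\rm HS}\le C\|\Delta\|_{\rm HS}$ and
$$\hat d-d=\mathrm{tr}\{\Delta(\mathrm{Id}-W)\}-\mathrm{tr}\{\Delta(\mathrm{Id}+\Delta)^{-1}\Delta(\mathrm{Id}-W)\}.\tag{S.11}$$
The Hoffman–Wielandt inequality gives $\sum_v(\hat w_v-w_v)^2\le\|\hat W-W\|_{\rm HS}^2$. By (S.4),
$$\hat d-d\prec\frac d{\sqrt n}+\frac{d^2}n,\qquad \Big\{\sum_v(\hat w_v-w_v)^2\Big\}^{1/2}\prec\frac d{\sqrt n}.\tag{S.12}$$

Now build $Q$ and $\hat Q$ from the same normal sequence, independent of the data. Then
$$\hat Q_\lambda-Q_\lambda=\hat d-d+\sum_v(\hat w_v-w_v)(\xi_v^2-1).$$
The conditional $L^q$ norm of the last sum is at most $C_q\{\sum_v(\hat w_v-w_v)^2\}^{1/2}$. Apply the fine-grid argument conditionally. For data in a set of high probability, it gives $\sup_{\Lambda_n}|\hat Q_\lambda-Q_\lambda|/\sqrt d\le n^{-c}$ with conditional probability $1-O(1/n)$. Then (S.10) and part (ii) complete the proof. ∎

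### S4. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Lyapunov's theorem gives $(Q_\lambda-d_\lambda)/s_\lambda\to_dN(0,1)$. The min–max principle gives $\rho_v\le\rho_v'\le\rho_{v+p}$, and hence
$$a_l\le\sum_vw_v^l\le a_l+p.\tag{S.13}$$
The limit now follows from Theorem 2.

In the rest of this proof, numbered conditions marked LZ are those of Li and Zhu (2020). Assumption 2 (LZ) and the fourth-moment condition in their Theorem 4 imply our Assumption 1. Their matrix $\Omega_1$ satisfies $V(\theta,\theta)\ge\gamma^\top\Omega_1\gamma\ge c|\gamma|^2$. Since their $I(U)$ is bounded below,
$$E(Z^\top\gamma)^2+E\Big(\int X\beta\Big)^2\le CV(\theta,\theta).$$
Assumptions 1, 5, and 6 (LZ) then give our Assumption 2. Assumption 3 (LZ) and interlacing give our Assumption 3. Finally, with $h=\lambda^{1/(2k)}$, their condition $n^{1/2}a_n=o(1)$ implies $nh^{2a+4-1/(2m)}\to\infty$, where $a\ge0$. Thus $d\asymp1/h=o(n^{2/7})$. ∎

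*Proposition 1.* Here $T_\lambda=nS\cdot(\mathrm{Id}+\Delta)^{-1}S$, and $\sqrt nS$ is $N(0,W+\Delta)$ given the covariates. So $T_\lambda$ has the conditional law of $\hat Q_\lambda$, and $T_\lambda=\hat d+O_p(\sqrt d)$. By Lemma S2 and (S.11), with probability tending to one,
$$\hat d-d\le\sum_vw_v|e_{vv}|-\tfrac23\Xi,\qquad \Xi=\sum_{u,v}w_uw_v(1-w_v)e_{uv}^2.$$
The first sum is $O_p(d/\sqrt n)$. The $U(\varphi_v)$ are independent standard normal variables, so $Ee_{uv}^2\ge1/n$ and $Ee_{uv}^4\le C/n^2$. By (S.1), $E\Xi\asymp\|\Xi\|_2\asymp d^2/n$.

Since $d^2/n\gg\sqrt d$, the Paley–Zygmund inequality gives $\liminf P(T_\lambda\le d-cd^2/n)>0$. The corresponding probability for $Q_\lambda$ tends to zero by Chebyshev's inequality. ∎

### S5. Proof of Theorem 3

By the law of the iterated logarithm, $|\sum_{v\le j}(\xi_v^2-1)|\le C_\xi g(j)$ for all $j$, with $C_\xi<\infty$ almost surely. Let $1=f_1\ge f_2\ge\dots\ge0$ have finite sum $A$. Summation by parts and the inequality $g(j)\le g(A)(1+j/A)$ give
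$$\Big|\sum_vf_v(\xi_v^2-1)\Big|\le2C_\xi g(A).\tag{S.14}$$

*Part (i).* Applying (S.14) to $f_v=2w_v-w_v^2$ shows that, almost surely as $\lambda\to0$,
$$\mathcal C(\lambda)=2(\bar D-1)d+\sum_vw_v^2+o(d)\ge cd.\tag{S.15}$$
Since $\mathcal C$ is continuous on $(0,\infty]$, a minimizer exists.

Put $v_0=p+m+1$ and $x=\xi_{v_0}^2$, and condition on the other normal variables. The minimum of $\mathcal C$ is concave in $x$, and hence differentiable at almost every $x$. At such a point, all minimizers give the same slope $-(2w_{v_0}-w_{v_0}^2)$. This slope is strictly monotone in $\lambda$, so the minimizer is unique.

Let $P_\lambda=n\lambda J(\hat\theta_\lambda-\theta_0,\hat\theta_\lambda-\theta_0)$, with $P_\infty=0$. Evaluating the criteria for $\lambda(1\pm t)$ at $\hat\theta_\lambda$ gives, for $0<t\le1/2$,
$$\frac{T_\lambda-T_{\lambda(1+t)}}t\le P_\lambda\le\frac{T_{\lambda(1-t)}-T_\lambda}t.$$
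With $Q$ in place of $T$, both quotients equal $\{1+O(t)\}\sum_vw_v(1-w_v)\xi_v^2$. Apply Theorem 2(i) on $[\lambda_n/2,\infty]$, and take $t=n^{-c/2}$. Since $\sup_\lambda Q_\lambda/d<\infty$ by (S.14), we obtain, uniformly on $\Lambda_n$,
$$T_\lambda+P_\lambda=\sum_v(2w_v-w_v^2)\xi_v^2+o_p(d).$$

The numerator of GCV is $\bar D_n-(T_\lambda+P_\lambda)/n$, where $\bar D_n\to_p\bar D$ does not depend on $\lambda$. By (S.12) and $d_{\lambda_n}/n\to0$, uniformly on $\Lambda_n$,
$$n\bar D\log\{\mathrm{GCV}(\lambda)/\bar D_n\}=\mathcal C(\lambda)+o_p(d).$$
By uniqueness and (S.15), the infimum of $\{\mathcal C(\lambda)-\mathcal C(\lambda^*)\}/(d_\lambda+d_{\lambda^*})$ over $|\tau(\lambda)-\tau(\lambda^*)|\ge\varepsilon$ is almost surely positive. Its law does not depend on $n$, and $P(\lambda^*\in\Lambda_n)\to1$. Hence $\tau(\hat\lambda)-\tau(\lambda^*)\to_p0$, and therefore $T_{\hat\lambda}-Q_{\lambda^*}\to_p0$.

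*Part (ii).* Write $\mathcal C(\lambda)+x=x(1-w_{v_0})^2+\mathcal C_0(\lambda)$, where $\mathcal C_0$ is independent of $x$. By (S.15), for some constant $B$, the event
$$\{cd_\lambda-B\le\mathcal C_0(\lambda)\le2\bar Dd_\lambda\ \text{ for all }\lambda\}$$
has probability at least $1/2$. On this event, comparison with $\lambda=x^{-1/2}$ gives
$$x\{1-w_{v_0}(\lambda^*)\}^2+cd_{\lambda^*}=O(x^{1/(4k)})\quad\text{as }x\to\infty.$$
Thus, uniformly on the event, $\lambda^*\to0$, $d_{\lambda^*}=o(x)$, and $Q_{\lambda^*}\ge\{1-o(1)\}x$.

Let $y=\log(1/\alpha)$, take $\vartheta<\vartheta''<\vartheta'$, and restrict $x$ to $[2\vartheta''y,2\vartheta''y+1]$. By Chernoff's bound, both critical values for $T_\lambda$ are at most
$$\bar c(\lambda)=\sigma_\lambda^{-2}(\nu_\lambda+2\sqrt{\nu_\lambda y}+2y).$$
By (S.13), $\bar c(\lambda^*)\le\{2\vartheta+o(1)\}y<Q_{\lambda^*}$ for small $\alpha$. Hence
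$$P\{Q_{\lambda^*}>\bar c(\lambda^*)\}\ge cy^{-1/2}e^{-\vartheta''y}\ge\alpha^{\vartheta'}$$
for small $\alpha$. Since $\bar c$ is continuous, part (i) and the portmanteau theorem finish the proof. ∎

### S6. Proof of Theorem 4

By Theorem 2(i), (S.9), and (S.12), we may replace $T_n^{\max}$ by $\sup_{\Lambda_n}(Q_\lambda-d_\lambda)/s_\lambda$. Assume without loss of generality that $\kappa_0<1$. Put
$$h=(c_0\lambda)^{1/(2k)},\qquad w(x)=(1+x^{2k})^{-1},\qquad N(x)=\#\{v:\rho_v\le c_0x^{2k}\}.$$
Then $N(x)=x+O(1+x^{1-\kappa_0})$. Let $\pi_w=-dw$, a probability measure on $(0,\infty)$ with finite mean, and let $R(j)=\sum_{v\le j}(\xi_v^2-1)/\sqrt2$. For $h\le1$, Fubini's theorem gives
$$\frac{Q_\lambda-d_\lambda}{\sqrt2}=\int R\{N(y/h)\}\,\pi_w(dy),\qquad s_\lambda^2=\frac2h\|w\|_{L^2}^2\{1+O(h^{\kappa_0})\}.$$

The summands of $R$ are independent and identically distributed, standardized, and have an exponential moment. By Komlós, Major and Tusnády (1976), there is a Brownian motion $B$ with $R(j)=B(j)+O(\log j)$ almost surely. The Gaussian maximal inequality and the Borel–Cantelli lemma then give
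$$R\{N(x)\}=B(x)+O(1+x^{1/2-\kappa_0/3})\quad\text{almost surely}.$$
Define
$$\Gamma(u)=\frac{e^{-u/2}}{\|w\|_{L^2}}\int B(ye^u)\,\pi_w(dy)=\frac{e^{-u/2}}{\|w\|_{L^2}}\int_0^\infty w(xe^{-u})\,dB(x).$$
The growth of Brownian paths gives $\Gamma(u)=O(1+u)$ for $u\ge0$. With $u=\log(1/h)\ge0$, we conclude that, almost surely,
$$(Q_\lambda-d_\lambda)/s_\lambda=\Gamma(u)+O(e^{-\kappa_0u/3}).\tag{S.16}$$

Partial fractions give, for distinct $A_1,A_2>0$,
$$\int_0^\infty\frac{dx}{(1+A_1x^{2k})(1+A_2x^{2k})}=\frac{A_1^{1-1/(2k)}-A_2^{1-1/(2k)}}{A_1-A_2}\int_0^\infty w.$$
Thus $\Gamma$ is a standardized stationary Gaussian process with correlation
$$r_\Gamma(u)=\frac{2k}{2k-1}\,\frac{\sinh\{(k-1/2)u\}}{\sinh(ku)}=1-\frac{4k-1}{24}u^2+o(u^2),$$
and $r_\Gamma(u)=O(e^{-u/2})$ as $u\to\infty$.

We use Theorem 8.2.7 of Leadbetter, Lindgren and Rootzén (1983). If $r_\Gamma(u)=1-\varsigma^2u^2/2+o(u^2)$ at zero and $r_\Gamma(u)\log u\to0$ at infinity, then
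$$\sqrt{2\log t}\,\sup_{[0,t]}\Gamma-2\log t-\log\frac{\varsigma}{2\pi}$$
converges to the standard Gumbel law. Here $\varsigma^2=(4k-1)/12$, and $\lambda_n$ corresponds to $t=\log d_{\lambda_n}+O(1)$.

The supremum over $h\ge1$ is $O_p(1)$. Over $0\le u\le\log t$, both processes in (S.16) have supremum $O_p(\sqrt{\log\log t})$. Neither region affects the limit. On the remaining interval, the error in (S.16) is $O_p(t^{-\kappa_0/3})$, which is negligible. ∎

### S7. Proof of Theorem 5

*Part (i).* Let $F_n$ be the distribution function of $\sup_{\Lambda_n}(Q_\lambda-d_\lambda)/g(d_\lambda)$. By (S.10),
$$F_n(x+\delta)-F_n(x)\le C\delta^{1/3}\log n.$$
By (S.9) and (S.12), replacing $d_\lambda$ by $\hat d_\lambda$ changes this supremum by $O(n^{-c})$ with high probability. The two couplings in Section S3 then show that the distribution function of $T_n^{\rm ad}$ is uniformly within $O(n^{-c})$ of $F_n$. With high probability, so is that of its simulated version.

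Hence, with high probability, $\hat c_\alpha$ lies between the deterministic quantiles $F_n^{-1}(1-\alpha\pm Cn^{-c})$. This proves part (i). By (S.14), these quantiles are bounded above.

*Part (ii).* Now $\ell''$ does not involve $Y$. Thus $\hat d_\lambda$, $\hat c_\alpha$, and $\nabla^2L$ have the same laws as under $H_0$. All bounds below are uniform over the stated alternatives. Choose $\lambda\in\Lambda_n$ with $d=\max(j,p+m)$, and put
$$D=U(\theta-\theta_0),\qquad f=\Psi'(\eta+D)-\Psi'(\eta),\qquad \mu=E(fx).$$

We have $|f|\le C|D|$, $fD\ge0$, and $fD\ge c_BD^2$ on $\{|\eta|\vee|D|\le B\}$. Moreover, $ED^2\ge c\varrho^2$, $ED^4\le C\varrho^4$, and $\varrho\le1$. Taking $B$ large and using the Cauchy–Schwarz inequality on the complementary event gives $E(fD)\ge c\varrho^2$.

The vector $t^*=(\theta_vw_v^{-1/2})_{v\le j}$, extended by zeros, satisfies $|t^*|\le C\varrho$ by (S.1). Also,
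$$\mu\cdot t^*\ge c\varrho^2-C\varrho\Big(\sum_{v>j}\theta_v^2\Big)^{1/2}.$$
Fix a large $C_1$. If the constant in the theorem is large enough, it follows that
$$|\mu|\ge c\varrho\ge a:=\{C_1g(d)/n\}^{1/2}.$$

Write $S=S^\circ+\mu+e$, where $S^\circ=n^{-1}\sum_i\{Y_i-E(Y_i|U_i)\}x_i$. The centered responses have conditional variance $I(U)+O(|D|)$ and bounded conditional fourth moments. Second-moment calculations using (S.3) give
$$n|S^\circ|^2=d+O(\varrho d)+O_p(\sqrt d),\qquad \mu\cdot S^\circ=O_p(|\mu|/\sqrt n),\qquad |e|=O_p(\varrho r).$$

Take $t=S^\circ+a\mu/|\mu|$, so that $|t|=O_p(r)$. By (S.5) and $E\|\Delta\|_{\rm HS}\le Cd/\sqrt n$, the quadratic approximation of $2nL(t)$ has error $O_p(d^2/\sqrt n)=o_p(\sqrt d)$. Therefore
$$T_\lambda\ge n\{|S^\circ|^2+2\mu\cdot S^\circ+2a|\mu|-a^2+2e\cdot t\}-o_p(\sqrt d).$$
Since $\varrho d=o(\sqrt n|\mu|)$ and $a\le|\mu|$, this gives
$$T_\lambda-d\ge\sqrt n|\mu|\big[\{C_1g(d)\}^{1/2}-O_p(1)\big]-O_p(\sqrt d),$$
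where the limiting tail bounds of the $O_p$ terms do not depend on $C_1$.

For large $C_1$ and then large $n$, the right side exceeds $C_1g(d)/4$ with probability at least $1-\varepsilon/2$. Finally, $\hat d=d+o_p(\sqrt d)$, and $\hat c_\alpha$ is bounded above by a constant with high probability. Increasing $C_1$ if necessary completes the proof. ∎
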